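# Combinatorial stochastic processes without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=\sum_{i=1}^n\phi_{i\Pi(i)}$, where the $\phi_{ij}$ are independent processes with bounded paths on a countable set and $\Pi$ is an independent uniform permutation. For $n\to\infty$ we give necessary and sufficient conditions for $S$, up to a nonrandom shift, to be tight, to be tight and asymptotically Gaussian, and to tend to zero uniformly in probability. Neither moments nor negligibility of the summands are assumed. Under two of these conditions, a truncated variance bound and a random chaining condition, $S$ is approximated in supremum norm by an independent sum of a Gaussian process, a compound Poisson process, and random entries of the dominant rows and columns. Applications concern permutation processes and randomized trials with heavy tails.

*Key words:* Random permutation; Symmetrization; Generic chaining; Compound Poisson approximation; Randomized trials

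*AMS Subject Classifications:* Primary 60F17, 60F05; Secondary 60B12, 62G20.

## 1. Introduction

This paper continues the work of Dümbgen (1994) on processes
$$S=S[\phi]:=\sum_{i=1}^n\phi_{i\Pi(i)} .$$
Here $\phi=(\phi_{ij})$ is an $n\times n$ array of independent processes on a set $\mathcal T$, and $\Pi$ is a uniform random permutation, independent of $\phi$. The objects $n,\mathcal T,\phi$ depend on a suppressed index $\nu\to\infty$, with $2\le n\to\infty$. Throughout, $\mathcal T$ is countable and all paths are bounded.

Write $\|x\|:=\sup_t|x(t)|$ and $d_2(s,t)^2:=\sum_i(\phi_{i\Pi(i)}(s)-\phi_{i\Pi(i)}(t))^2$, and let $N(u,\mathcal T,d)$ denote covering numbers. Dümbgen's main result, his Theorem 2, is a functional central limit theorem for $S-\mathbb ES$ under the conditions
$$\sup_t\sum_{ij}\mathbb E\phi_{ij}(t)^2=O(n),\tag{1}$$
$$\sum_{ij}\mathbb E\|\phi_{ij}\|^2\,1\{\|\phi_{ij}\|>u\}=o(n)\quad\forall u>0,\tag{2}$$
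$$\int_0^\delta(\log N(u,\mathcal T,d_2))^{1/2}\,du\to_p0\quad(\nu\to\infty,\ \delta\downarrow0).\tag{3}$$
We replace these by necessary and sufficient conditions, and we describe $S$ when the Lindeberg condition (2) is dropped altogether.

For independent summands, random entropy conditions are due to Giné and Zinn (1984) and Alexander (1987). Talagrand (1987) characterized Donsker classes by random geometry, and general limits in Banach spaces are treated by Araujo and Giné (1980). For real combinatorial sums, Hoeffding's (1951) theorem was followed by work on non-Gaussian limits; see Hájek (1960), Kolchin and Chistyakov (1973) and Chen (1978). Limits with jumps for partial sums of samples from a finite population were found by Hagberg (1973) and Kallenberg (1973). Further Gaussian approximations for combinatorial processes appear in Præstgaard and Wellner (1993), Barbour and Janson (2009), Kasprzak (2020) and Han (2024). These concern special arrays or index sets and use moment assumptions.

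A *recentering* of $\phi$ is an array
$$\psi_{ij}=\phi_{ij}-\alpha_i-\beta_j$$
with nonrandom bounded functions $\alpha_i,\beta_j$. It changes $S$ only by a shift, so necessary conditions have to refer to a suitable recentering. One task is to find it when no means exist. Another is to symmetrize without variances, which we do by writing a permutation as a product of two involutions.

Section 2 contains the general results. Theorem 1 is an inequality that separates the dominant rows, the dominant columns and the large entries from the rest. Theorem 2 makes the rest Gaussian under weaker forms of (1) and (3). Theorem 3 gives the necessary and sufficient conditions. Sections 3 and 4 return to Dümbgen's two applications, permutation processes and randomized trials.

## 2. Asymptotic results

A *discretization* is a sequence of maps $\gamma:\mathcal T\to\mathcal T$ whose ranges have bounded cardinality. Put $\|x\|_\gamma:=\|x-x\circ\gamma\|$. A sequence of finite measures $\mu$ on $\ell_\infty(\mathcal T)$, with its cylinder $\sigma$-field, is *tight* if for every $\delta>0$ there are a constant $M$ and a discretization $\gamma$ such that
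$$\limsup\ \mu\{x:\|x\|>M\text{ or }\|x\|_\gamma>\delta\}\le\delta.\tag{4}$$
A process $Z$ is tight if $\mathcal L(Z)$ is, and *shift-tight* if $Z-z$ is tight for some nonrandom $z=z_\nu$. The discretizations may vary with $\nu$, as they do in Dümbgen's theorem. Any two discretizations have a common refinement $\gamma$ with $\|x\|_\gamma\le2(\|x\|_{\gamma_1}\wedge\|x\|_{\gamma_2})$. Hence the sum of two tight processes is tight.

Let $D(Z,Z')$ be the supremum of $|\mathbb Ef(Z)-\mathbb Ef(Z')|$ over measurable $f$ with $|f(x)-f(y)|\le\|x-y\|\wedge1$. It equals the minimum of $\mathbb E(\|Z-Z'\|\wedge1)$ over all couplings. This follows from the Kantorovich–Rubinstein theorem on finite subsets of $\mathcal T$ and weak compactness of the set of couplings on $\mathbb R^{\mathcal T}\times\mathbb R^{\mathcal T}$. We write $Z\approx Z'$ if $D(Z,Z')\to0$.

Let $G(Z)$ be the infimum of $D(Z,W)$ over Gaussian processes $W$, not necessarily centered. We call $Z$ *asymptotically Gaussian* if it is shift-tight and $G(Z)\to0$. For fixed $\mathcal T$, weak convergence to a tight Gaussian limit implies this property.

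For an array $\phi$ define
$$\Lambda:=n^{-1}\sum_{ij}\mathcal L(\phi_{ij}),\qquad \lambda(u):=\Lambda\{\|x\|>u\},\qquad \bar w:=n^{-2}\sum_{ij}\mathbb E(\|\phi_{ij}\|\wedge1).$$
A *line* $\ell$ is a row or a column. Let $\phi_\ell$ be an entry drawn uniformly from $\ell$, and let $w_\ell:=\mathbb E(\|\phi_\ell\|\wedge1)$ be the weight of $\ell$.

Given $\eta>0$, call $\ell$ *heavy* if $w_\ell>\eta$, and let $h$ be the number of heavy lines. Replacing all entries of heavy lines by zero gives an array $\phi^\eta$, with corresponding $\Lambda^\eta$ and $\lambda^\eta$. For $u>0$ consider three independent processes:

* $H$, the sum of independent copies of $\phi_\ell$, one for each heavy line;
* $U$, compound Poisson with Lévy measure $\Lambda^\eta$ restricted to $\{\|x\|>u\}$;
* $S[\phi^{\eta,u}]$, where $\phi^{\eta,u}_{ij}:=\phi^\eta_{ij}1\{\|\phi_{ij}\|\le u\}$.

**Theorem 1.** *For every array and all $\eta,u>0$,*
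$$D\big(S,\ H+U+S[\phi^{\eta,u}]\big)\le 2h\bar w+h^2/n+6\eta\lambda(u).\tag{5}$$

Our substitute for (3) involves the random set $A:=\{a(t):t\in\mathcal T\}\subset\mathbb R^n$, where $a(t):=(\phi_{i\Pi(i)}(t))_{i\le n}$. Put
$$\Gamma_m(A):=\inf_{(A_k)}\ \sup_{a\in A}\ \inf_{b\in\mathbb R^n}\Big(|a-b|_1+\sum_{k\ge m}2^{k/2}\min_{c\in A_k}|b-c|_2\Big),$$
where the $A_k$ range over subsets of $\mathbb R^n$ with at most $2^{2^k}$ points. This functional is continuous for the Hausdorff distance, so $\Gamma_m(A)$ is measurable.

**Theorem 2.** *Suppose that*
$$\sup_t\sum_{ij}\mathbb E(\phi_{ij}(t)^2\wedge1)=O(n),\tag{6}$$
$$\lim_{m\to\infty}\limsup_{\nu}\mathbb P\{\Gamma_m(A)>\delta\}=0\quad\forall\delta>0.\tag{7}$$
*Then there are $\eta=\eta_\nu\to0$ and $u=u_\nu\to0$ for which the bound in (5) tends to zero. For every such choice,*
$$S\approx H+U+W+z$$
*with independent summands, where $z:=\mathbb ES[\phi^{\eta,u}]$ and $W$ is tight, centered and Gaussian. One may take $W=W_0\circ g$, where $W_0$ is centered Gaussian with the covariance of $S[\phi^{\eta,u}]$ and $g=g_\nu:\mathcal T\to\mathcal T$ has finite range.*

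Condition (3) implies (7). Indeed, with $e_k:=\inf\{v:N(v,\mathcal T,d_2)\le2^{2^k}\}$,
$$\Gamma_m(A)\le\sum_{k\ge m}2^{k/2}e_k\le C\int_0^{e_m}(\log N(v,\mathcal T,d_2))^{1/2}dv,$$
and (3) gives $e_m\to_p0$ as $\nu\to\infty$ and then $m\to\infty$. Here and below $C$ denotes universal constants.

The characterizations need three more conditions:
$$\Lambda\text{ is tight},\tag{8}$$
$$\lim_{\eta\downarrow0}\limsup_\nu\lambda^\eta(u)=0\quad\forall u>0,\tag{9}$$
$$\max_\ell G(\phi_\ell)\to0.\tag{10}$$

**Theorem 3.** *For an arbitrary sequence of arrays the following hold.*

*(a) $S$ is shift-tight if and only if some recentering satisfies (6)–(8).*

*(b) $S$ is asymptotically Gaussian if and only if some recentering satisfies (6)–(10).*

*(c) $\|S-z\|\to_p0$ for some nonrandom $z$ if and only if some recentering satisfies (7) and $\sup_t|a(t)|_2\to_p0$.*

For negligible lines, part (b) reduces to three conditions parallel to (1)–(3).

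**Corollary 1.** *If some recentering satisfies (6), (7) and $\lambda(u)\to0$ for all $u>0$, then $S$ is asymptotically Gaussian. If $\max_\ell w_\ell\to0$ for the array $\phi$, the converse holds too.*

The permutation cannot be replaced by sampling with replacement in these criteria. Let $\mathcal T=\{1,\dots,n\}$ and $\phi_{ij}(t)=c\,\zeta_{ij}1\{j=t\}$ with independent random signs $\zeta_{ij}$. Then $\|S\|=c$. For independent uniform $J_i$, however, $\|\sum_i\phi_{iJ_i}\|/c\to_p\infty$. If $c\to0$ slowly, then $S$ tends to zero, while the latter symmetric sum is not shift-tight.

We first collect some tools. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs, independent of everything else, and let $\mathbb E_\varepsilon$ denote integration over them. Put
$$S^\varepsilon=S^\varepsilon[\phi]:=\sum_i\varepsilon_i\phi_{i\Pi(i)}.$$
Let $Z=\sum_k\varepsilon_k\xi_k$ for arbitrary processes $\xi_k$, and let the index set $E$ be independent of the signs. Passing to the subsum over $E$ does not increase $\mathbb E_\varepsilon\|Z\|$, and
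$$\mathbb P\Big\{\Big\|\sum_{k\in E}\varepsilon_k\xi_k\Big\|>y\Big\}\le2\,\mathbb P\{\|Z\|>y\}.\tag{11}$$
In particular this bounds $\mathbb P\{\max_k\|\xi_k\|>y\}$.

We use the Paley–Zygmund inequality $\mathbb P\{V\ge\mathbb EV/2\}\ge(\mathbb EV)^2/(4\mathbb EV^2)$ for $V\ge0$. We also use Kahane's inequality $\mathbb E_\varepsilon\|Z\|^2\le2(\mathbb E_\varepsilon\|Z\|)^2$, with the constant of Latała and Oleszkiewicz (1994). They give
$$\mathbb P\{\mathbb E_\varepsilon\|Z\|>2y\}\le8\,\mathbb P\{\|Z\|>y\},\qquad\sup_t\sum_k\xi_k(t)^2\le2(\mathbb E_\varepsilon\|Z\|)^2.\tag{12}$$
These inequalities and Lemmas 1 and 2 also apply to $\|\cdot\|_\gamma$, on replacing each process $x$ by $x-x\circ\gamma$.

Three elementary facts will be used repeatedly.

**(F1)** *If a random measure $\mu$ has a tight mean, one can fix an outcome for each $\nu$ such that $\mu$ is tight and $\mu\{\|x\|>1/k\}\le2^{k+2}\,\mathbb E\mu\{\|x\|>1/k\}$ for all $k\ge1$.* To see this, let $B_k$ be the set in (4) for $\mathbb E\mu$ and $\delta=4^{-k}$. By Markov's inequality, the stated bounds and the bounds $\mu(B_k)\le2^{k+2}\mathbb E\mu(B_k)$ hold simultaneously with probability at least $1/2$.

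**(F2)** *A sum of a random number of processes, with arbitrary signs, is tight if the mean measure of the summands is tight and has bounded mass.* With high probability there are at most $K$ summands, and by (4) all of them satisfy $\|x\|\le M$ and $\|x\|_\gamma\le\delta/K$ for suitable $M,\gamma$.

**(F3)** *A tight $Z$ is asymptotically Gaussian if and only if all its marginal limits are Gaussian.* A marginal limit is a subsequential weak limit of $(Z(t_1),\dots,Z(t_k))$, where $k$ is fixed and the points may depend on $\nu$. Necessity is clear. For sufficiency, a subsequence argument gives $G(Z\circ\gamma)\to0$ for each discretization, and $G(Z)\le G(Z\circ\gamma)+\mathbb E(\|Z\|_\gamma\wedge1)$.

The first lemma develops Dümbgen's device of symmetrizing by swaps within pairs. Part (a) of the second is an inequality of Hoffmann-Jørgensen type; see Ledoux and Talagrand (1991, Chapter 6) for the independent case.

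**Lemma 1.** *If $S'$ is an independent copy of $S$, then*
$$\mathbb P\{\|S-S'\|>8y\}\le16\,\mathbb P\{\|S^\varepsilon\|>y\}\quad\forall y>0.$$

**Lemma 2.** *Let $\|\phi_{ij}\|\le b$ for all $i,j$, and put $\kappa:=\mathbb E\|S^\varepsilon\|$.*

*(a) $\mathbb E\|S^\varepsilon\|^2\le16\kappa(b+2\kappa)$. If $\mathbb P\{\|S^\varepsilon\|>y\}\le1/200$, then $\kappa\le b\vee2y$.*

*(b) If all row and column sums of $(\mathbb E\phi_{ij})$ vanish, then $\kappa\le3\,\mathbb E\|S\|$.*

**Proof of Lemma 1.** Take copies $\phi',\phi''$ of $\phi$ and a copy $\sigma$ of $\Pi$, with all five objects independent. Then $S':=\sum_i\phi''_{i,\Pi\sigma(i)}$ is an independent copy of $S$. Condition on $\sigma$ and write $\sigma=\tau\tau'$ with $\tau^2=\tau'^2=\mathrm{id}$. This is possible because, on each cycle, $x\mapsto x+1$ is the composition of $x\mapsto-x$ and $x\mapsto1-x$.

Put $S^*:=\sum_i\phi'_{i,\Pi\tau(i)}$. Then $S-S^*=\sum_e\Delta_e$, where $e$ runs over the orbits of $\tau$ and
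$$\Delta_e:=\sum_{i\in e}(\phi_{i\Pi(i)}-\phi'_{i,\Pi\tau(i)}).$$
Replace $\Pi$ by $\Pi\tau$ on $e$, and exchange the rows $i\in e$ of $\phi$ and $\phi'$. This preserves the joint law, reverses the sign of $\Delta_e$, and leaves the other terms unchanged. So $S-S^*$ is distributed as $\sum_e\varepsilon_e\Delta_e$.

Now separate $\phi$ from $\phi'$, and the smallest element of each orbit from the other one. This gives four sums, each distributed as a subsum of $S^\varepsilon$. By (11), $\mathbb P\{\|S-S^*\|>4y\}\le8\,\mathbb P\{\|S^\varepsilon\|>y\}$. The same argument applies to $S^*-S'$. □

**Proof of Lemma 2.** (a) Let $E$ be a set of rows and $F$ a set of columns with $\#F\ge\#E$. Let $\iota:E\to F$ be a uniform random injection, independent of everything else, and put $E_0:=\{i\in E:\Pi(i)\in F\}$. Given $E_0$, the restrictions of $\Pi$ and $\iota$ to $E_0$ have the same law. Since $\mathbb P\{i\in E_0\}=\#F/n$ for $i\in E$, Jensen's inequality gives
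$$\frac{\#F}n\,\mathbb E\Big\|\sum_{i\in E}\varepsilon_i\phi_{i\iota(i)}\Big\|\le\mathbb E\Big\|\sum_{i\in E_0}\varepsilon_i\phi_{i\Pi(i)}\Big\|\le\kappa.\tag{13}$$

Let $r:=\lceil n/2\rceil$ and $Y_k:=\mathbb E_\varepsilon\|\sum_{i\le k}\varepsilon_i\phi_{i\Pi(i)}\|$. This sequence is nondecreasing and adapted to $\mathcal A_k:=\sigma(\Pi(i),\phi_{i\Pi(i)}:i\le k)$. Apply (13) to the rows $k+1,\dots,r$ and the unused columns. This gives $\mathbb E(Y_r-Y_{k-1}\mid\mathcal A_k)\le b+2\kappa$ for $k\le r$. As in the energy inequality for increasing processes,
$$\mathbb EY_r^2\le2\,\mathbb E\sum_{k\le r}(Y_k-Y_{k-1})(Y_r-Y_{k-1})\le2\kappa(b+2\kappa).$$
The same holds for the last $r$ rows, so $\mathbb EY_n^2\le8\kappa(b+2\kappa)$. Kahane's inequality gives the first claim. If $\kappa>b$, Paley–Zygmund now gives $\mathbb P\{\|S^\varepsilon\|\ge\kappa/2\}\ge1/192$, which proves the second.

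(b) Let $E$ be a set of $k$ rows, $0<k<n$, and put $S_E:=\sum_{i\in E}\phi_{i\Pi(i)}$. By assumption,
$$Q:=\sum_{i\in E,\,j\in\Pi(E)}\mathbb E\phi_{ij}=\sum_{i\notin E,\,j\notin\Pi(E)}\mathbb E\phi_{ij}.$$
Therefore
$$\mathbb E(S\mid\Pi(i),\phi_{i\Pi(i)}:i\in E)=S_E+\frac Q{n-k},\qquad\mathbb E(S\mid\Pi(E))=\frac nk\cdot\frac Q{n-k}.$$
It follows that $\mathbb E\|S_E\|\le(1+k/n)\mathbb E\|S\|$, which is also true for $k=0,n$. Finally, $S^\varepsilon=S_E-S_{E^c}$ with $E=\{i:\varepsilon_i=1\}$. □

**Lemma 3.** *Let $\xi_1,\dots,\xi_r$ be processes with $\mathcal L(\xi_k,\xi_l)\le2\,\mathcal L(\xi_k)\otimes\mathcal L(\xi_l)$ for $k\ne l$, and put $\mu:=\sum_k\mathcal L(\xi_k)$. For measurable $f$ with values in $[0,1]$, the variable $V:=\sum_kf(\xi_k)$ satisfies*
$$\mathbb P\{V\ge\mathbb EV/2\}\ge(\mathbb EV\wedge1)/12.\tag{14}$$
*If $Z=\sum_k\varepsilon_k\xi_k$ is tight, then $\mu$ is tight and $\mu\{\|x\|>u\}=O(1)$ for every $u>0$.*

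The hypothesis holds for $\xi_i=\phi_{i\Pi(i)}$, in which case $\mu=\Lambda$.

**Proof.** Since $\mathbb EV^2\le\mathbb EV+2(\mathbb EV)^2$, (14) follows from Paley–Zygmund. In particular, $\mu(B)\wedge1\le12\,\mathbb P\{\xi_k\in B\text{ for some }k\}$. Together with (11), this shows that $\mu$ is tight if $Z$ is.

Given $u$, choose $\gamma$ with $\limsup\mathbb P\{\max_k\|\xi_k\|_\gamma>u/2\}<1/24$. Outside this event,
$$V:=\#\{k:\|\xi_k\|>u\}\le4u^{-2}\sum_{t\in\gamma(\mathcal T)}\sum_k\xi_k(t)^2,$$
and the right side is $O_p(1)$ by (12). So $\limsup\mathbb P\{V>K\}<1/12$ for some $K$, and (14) gives $\mathbb EV=O(1)$. □

**Lemma 4.** *(a) Assume (6) and (7). Then $\lambda(v)=O(1)$ for all $v>0$. Moreover, $S^\varepsilon[\chi]$ is tight for every array of the form $\chi_{ij}=\phi_{ij}1\{\phi_{ij}\in B_{ij}\}$ with $\|\chi_{ij}\|\le u_\nu\to0$.*

*(b) $S^\varepsilon$ is tight if and only if (6)–(8) hold.*

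**Proof.** We use two known results.

The first combines Bednorz and Latała (2014, Theorem 1.1) with the majorizing measure theorem (Talagrand, 2014, Chapter 2). If $B\subset\mathbb R^n$ and $\mathbb E\sup_{b\in B}|\langle\varepsilon,b\rangle|\le y$, then $B\subset B'+B''$, where $\sup_{B'}|b|_1\le Cy$ and
$$\sup_{b\in B''}\sum_{k\ge0}2^{k/2}\min_{c\in B_k}|b-c|_2\le Cy$$
for some sets $B_k$ with at most $2^{2^k}$ points.

The second is a case of Dümbgen (1994, Theorem 1). Suppose an array $\chi$ satisfies $\|\chi_{ij}\|\le u_\nu\to0$ and (1), and its $d_2$-covering numbers are $O_p(1)$ at each fixed radius. Then
$$\|S[\chi^2]-\mathbb ES[\chi^2]\|\to_p0.\tag{15}$$

To reformulate (7), let
$$R_K:=\inf_\pi\mathbb E_\varepsilon\sup_{a\in A}|\langle\varepsilon,a-\pi(a)\rangle|,$$
where $\pi:A\to\mathbb R^n$ takes at most $K$ values. For $K=2^{2^m}$ we have
$$R_K\le C\,\Gamma_m(A),\qquad\Gamma_{m+1}(A)\le CR_K.$$
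The first inequality is the generic chaining bound started at level $m$, with $|\langle\varepsilon,a-b\rangle|\le|a-b|_1$. For the second, decompose $B=\{a-\pi(a):a\in A\}$ as above and take $A_{k+1}=\pi(A)+B_k$ for $k\ge m$. Thus (7) is equivalent to
$$\lim_{K\to\infty}\limsup_\nu\mathbb P\{R_K>\delta\}=0\quad\forall\delta>0.\tag{16}$$

(a) By (12), $R_K<v/3$ implies $N(v,\mathcal T,d_2)\le K$. So these covering numbers are $O_p(1)$. Apply (15) to the array $c(|\phi_{ij}|\wedge1)$, where $c\to0$ arbitrarily slowly. With (6) this gives $\|S[\phi^2\wedge1]\|=O_p(1)$. For $v\le1$ we conclude that
$$\#\{i:\|\phi_{i\Pi(i)}\|>v\}\le4v^{-2}N(v/2,\mathcal T,d_2)\,\|S[\phi^2\wedge1]\|=O_p(1).$$
Hence $\lambda(v)=O(1)$, by (14).

Passing from $\phi$ to $\chi$ increases neither $R_K$ nor $d_2$. For the rest of part (a), let $a(t)$, $R_K$ and $d_2$ refer to $\chi$, and put $\rho^2:=\mathbb Ed_2^2$. As in Dümbgen's proof, apply (15) to $\chi_{ij}(s)-\chi_{ij}(t)$ on $\mathcal T\times\mathcal T$. This gives $\sup|d_2^2-\rho^2|\to_p0$, and therefore $N(v,\mathcal T,\rho)=O(1)$ for each $v>0$. So there is a discretization with $\sup_td_2(t,\gamma(t))\le2v$ with probability tending to one.

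For a map $\pi$ as above, group the points $t$ according to the pair $\big(\pi(a(t)),\pi(a(\gamma(t)))\big)$. There are at most $K^2$ groups. Within a group, two vectors $a(t)-a(\gamma(t))$ differ by four terms of the form $\pm(a-\pi(a))$. Hence, with probability tending to one,
$$\mathbb E_\varepsilon\|S^\varepsilon[\chi]\|_\gamma\le4R_K+2K^2v.$$
Choose first $K$ large and then $v$ small. Since the variances of $S^\varepsilon[\chi](t)$ are uniformly bounded, tightness follows.

(b) Let $S^\varepsilon$ be tight. Lemma 3 gives (8), and (12) together with (14) gives (6). If $\gamma$ takes at most $K$ values, then $R_K\le\mathbb E_\varepsilon\|S^\varepsilon\|_\gamma$. So (12) also gives (16).

Conversely, assume (6)–(8). Let $Z_u$ be the subsum of $S^\varepsilon$ over the entries of norm at most $u$. For fixed $u$, the process $S^\varepsilon-Z_u$ is tight by (a) and (F2). We claim that
$$\inf_k\ \limsup_\nu\ \inf_{\#\gamma(\mathcal T)\le k}\mathbb E(\|Z_{1/k}\|_\gamma\wedge1)=0.$$
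Otherwise there would be a subsequence $\nu_k$ along which $Z_{1/k}$ is not tight, contrary to (a). Taking common refinements, we can therefore make $\|S^\varepsilon\|_\gamma$ arbitrarily small in probability. Finally, $S^\varepsilon(t)=O_p(1)$ for every sequence of points $t$, because $Z_1(t)$ has bounded variance by (6). □

**Proof of Theorem 1.** We use the transposition coupling familiar from Poisson approximation for random permutations; see Chen (1975). Given $i,j$, let $K:=\Pi^{-1}(j)$, and obtain $\Pi^{ij}$ from $\Pi$ by exchanging its values at $i$ and $K$. Then $\Pi^{ij}$ is uniform among the permutations that send $i$ to $j$, and
$$\sum_{k\ne i}\phi_{k\Pi^{ij}(k)}=\sum_{k\ne i}\phi_{k\Pi(k)}+1\{K\ne i\}(\phi_{K\Pi(i)}-\phi_{Kj}).\tag{17}$$

First let $j=J$ be uniform and independent of $(\Pi,\phi)$. Then $\Pi^{iJ}$ is uniform, and so are the cells $(K,\Pi(i))$ and $(K,J)$. Hence $S$ is within $D$-distance $2\bar w$ of $\phi_{iJ}+\sum_{k\ne i}\phi_{k\Pi(k)}$. These two terms are independent, and the second is the combinatorial sum with row $i$ set to zero. By symmetry the same holds for a column.

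Remove the heavy lines one at a time in this way. The quantity $\bar w$ never increases. The entry drawn from a line has been set to zero by an earlier step with probability at most $h/n$. Thus, with independent summands,
$$D(S,H+S[\phi^\eta])\le2h\bar w+h^2/n.$$

All lines of $\phi^\eta$ have weight at most $\eta$. For $\theta\in[0,1]$, form $\chi^\theta$ from $\phi^\eta$ by independently setting each entry of norm greater than $u$ to zero with probability $1-\theta$. Let $U_\theta$ be independent and compound Poisson, with $1-\theta$ times the Lévy measure of $U$. Put
$$Z_\theta:=S[\chi^\theta]+U_\theta,\qquad Z_\theta^{ij}:=\sum_{k\ne i}\chi^\theta_{k\Pi^{ij}(k)}+U_\theta.$$

Let $f$ be a test function for $D$, and write $\nabla_xf(y):=f(y+x)-f(y)$. The law of each $\chi^\theta_{ij}$ is affine in $\theta$, so the product rule gives
$$\frac d{d\theta}\mathbb Ef(Z_\theta)=\frac1n\sum_{ij}\int_{\|x\|>u}\mathbb E\big(\nabla_xf(Z_\theta^{ij})-\nabla_xf(Z_\theta)\big)\,\mathbb P\{\phi^\eta_{ij}\in dx\}.$$
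The integrand is at most $2\,\mathbb E(\|Z_\theta^{ij}-Z_\theta\|\wedge1)$ in absolute value. By (17), applied to $\chi^\theta$,
$$\mathbb E(\|Z_\theta^{ij}-Z_\theta\|\wedge1)\le\eta+\eta+\frac1{n(n-1)}\sum_{k\ne i,\,l\ne j}\mathbb E(\|\phi^\eta_{kl}\|\wedge1)\le3\eta.$$
Integration over $\theta$ gives $D(S[\phi^\eta],\,U+S[\phi^{\eta,u}])\le6\eta\lambda(u)$. Adding the independent process $H$ does not increase $D$. □

**Proof of Theorem 2.** By Lemma 4, $\lambda(v)=O(1)$ for all $v>0$. Since $\bar w\le v+\lambda(v)/n$, we have $\bar w\to0$. A heavy line satisfies $\mathbb P\{\|\phi_\ell\|>\eta/2\}>\eta/2$, so $h\le4\lambda(\eta/2)/\eta$. Therefore the first two terms in (5) tend to zero if $\eta\to0$ slowly enough. The third then tends to zero if $u\to0$ slowly enough.

Let $\chi:=\phi^{\eta,u}$ and $Z:=S[\chi]-z$. By Lemma 4(a), $S^\varepsilon[\chi]$ is tight. Lemma 1 and Jensen's inequality give $\mathbb E\|Z\|^2\le C\,\mathbb E\|S^\varepsilon[\chi]\|^2$, and likewise for $\|\cdot\|_\gamma$. So Lemma 2(a) shows that $\mathbb E\|Z\|^2=O(1)$, and that there are discretizations $\gamma_k$ with
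$$\lim_k\limsup_\nu\mathbb E\|Z\|_{\gamma_k}^2=0.\tag{18}$$

A real combinatorial sum satisfying (1) and (2) is $\approx$ a normal variable with the same mean and variance (Chen, 1978; Dümbgen, 1994, assertion (13)). By subsequences and the Cramér–Wold device, $Z\circ\gamma_k\approx W_0\circ\gamma_k$ for each fixed $k$. Hence $Z\approx W:=W_0\circ\gamma_k$ whenever $k=k_\nu\to\infty$ slowly enough. Since $Z$ is tight, so is $W$. □

**Proof of Theorem 3.** (a) By Lemma 4(b), we have to show that $S$ is shift-tight if and only if $S^\varepsilon[\psi]$ is tight for some recentering $\psi$.

Suppose $S^\varepsilon[\psi]$ is tight. Then $S-S'$ is tight by Lemma 1. Applying (F1) to $\mathcal L(S-S'\mid S')$ provides the shift.

Now let $S$ be shift-tight. We construct $\psi$ in three steps.

*Step 1: second differences.* Choose $r:=\lfloor n/2\rfloor$ disjoint ordered pairs of rows $(I_k,K_k)$ uniformly at random, independently of $(\Pi,\phi)$. Put
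$$\xi_k:=\phi_{I_k\Pi(I_k)}+\phi_{K_k\Pi(K_k)}-\phi_{I_k\Pi(K_k)}-\phi_{K_k\Pi(I_k)}.$$
Then $\sum_k\xi_k$ is the difference of two processes distributed as $S$, so it is tight. Swapping the values of $\Pi$ within pairs shows that it has the law of $\sum_k\varepsilon_k\xi_k$.

For $k\ne l$, the processes $\xi_k,\xi_l$ are independent given their row and column indices. The joint law of these two index quadruples has density at most
$$\Big(\frac{n(n-1)}{(n-2)(n-3)}\Big)^2$$
with respect to the product of their laws. This is at most $2$ for $n\ge15$. By Lemma 3, $n\mathcal L(\xi_1)$ is tight, and $n\,\mathbb P\{\|\xi_1\|>u\}=O(1)$ for all $u>0$.

*Step 2: a recentering that controls the large entries.* Let $\phi'$ be an independent copy of $\phi$, and let $I,J,K,L$ be independent uniform indices. For each outcome of $(\phi',K,L)$,
$$\psi^0_{ij}:=\phi_{ij}-\phi'_{iL}-\phi'_{Kj}+\phi'_{KL}$$
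is a recentering of $\phi$. Let $\Lambda^0$ be its measure, regarded as a function of this outcome.

Given $I\ne K$ and $J\ne L$, the process $\psi^0_{IJ}$ has the law of $\xi_1$. Otherwise it equals $\phi_{IJ}-\phi'_{IJ}$. Hence
$$\mathbb E\Lambda^0\le n\,\mathcal L(\xi_1)+2\,\mathcal L(\phi_{IJ}-\phi'_{IJ}).$$
Resampling one entry of $\xi_1$ shows that $\phi_{IJ}-\phi'_{IJ}$ is distributed as a difference of two copies of $\xi_1$. Its norm therefore tends to zero in probability. By (F1), we can fix $(\phi',K,L)$ such that $\Lambda^0$ is tight and
$$\Lambda^0\{\|x\|>1\}\le8n\,\mathbb P\{\|\xi_1\|>1\}+o(1)=O(1).\tag{19}$$

*Step 3: centering the bounded part.* Put $\chi_{ij}:=\psi^0_{ij}1\{\|\psi^0_{ij}\|\le1\}$. By (F2), $S[\psi^0-\chi]$ and $S^\varepsilon[\psi^0-\chi]$ are tight.

Let $\tilde\chi$ be the recentering of $\chi$ obtained by subtracting the row and column averages of $(\mathbb E\chi_{ij})$ and adding the overall average. Then $\|\tilde\chi_{ij}\|\le4$, and $Z:=S[\tilde\chi]$ is centered and shift-tight. Let $Z'$ be an independent copy of $Z$, and put $V:=\|Z-Z'\|=O_p(1)$. Lemmas 1 and 2 and Jensen's inequality give
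$$\mathbb E\|S^\varepsilon[\tilde\chi]\|\le3\,\mathbb EV,\qquad\mathbb EV^2\le C\,\mathbb E\|S^\varepsilon[\tilde\chi]\|^2\le C(1+\mathbb EV)^2.\tag{20}$$
By Paley–Zygmund, $\mathbb EV=O(1)$, and hence $\mathbb EV^2=O(1)$. Lemma 2(b) also gives
$$\mathbb E\|S^\varepsilon[\tilde\chi]\|_\gamma\le3\,\mathbb E\|Z-Z'\|_\gamma\le3\delta+6\big(\mathbb EV^2\ \mathbb P\{\|Z-Z'\|_\gamma>\delta\}\big)^{1/2}.$$
Since $Z-Z'$ is tight, so is $S^\varepsilon[\tilde\chi]$. Thus $\psi:=\tilde\chi+\psi^0-\chi$ is a recentering of $\phi$ for which $S^\varepsilon[\psi]$ is tight.

(b) By part (a), we may assume in both directions that $\phi$ itself satisfies (6)–(8).

Suppose (9) and (10) hold. In Theorem 2, let $\eta\to0$ so slowly that $G(H)\le h\max_\ell G(\phi_\ell)\to0$. Since $\lambda^\eta$ is nondecreasing in $\eta$, (9) gives $\lambda^{\eta_\nu}(u)\to0$ for each fixed $u$. This remains true if $u\to0$ slowly. Then $\mathbb P\{U=0\}\to1$, and $G(S)\to0$.

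Conversely, let $S$ be asymptotically Gaussian. If $S\approx Y+Y'$ with $Y,Y'$ independent and $Y$ tight, then all marginal limits of $Y$ are Gaussian. Indeed, $Y'$ is shift-tight, so one can pass to joint subsequential limits and apply Cramér's theorem on the components of a normal law.

If (10) fails, then along a subsequence there are lines with $w_\ell\ge G(\phi_\ell)\ge\delta>0$. These are eventually heavy in Theorem 2. Moreover, $\phi_\ell$ is tight because $\mathcal L(\phi_\ell)\le\Lambda$. Taking $Y=\phi_\ell$ contradicts (F3).

If (9) fails, there are fixed $u,\delta>0$ and a subsequence $\nu_k$ along which $\lambda^{1/k}(u)\ge\delta$. We may take $\nu_k$ so large that the bound (5), with $\eta=1/k$ and this $u$, tends to zero. By (F2), $U$ is tight, so its marginal limits are Gaussian. They have an atom at zero, since $\mathbb P\{U=0\}\ge e^{-\lambda(u)}$ and $\lambda(u)=O(1)$. Hence they are degenerate, and $\|U\|\to_p0$. But $U$ consists of exactly one summand, of norm greater than $u$, with probability at least $\delta e^{-\lambda(u)}$. This is a contradiction.

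(c) Choosing one point of $A$ for each value of $\pi$ gives
$$R_1\le\mathbb E_\varepsilon\|S^\varepsilon\|\le2R_K+K\sup_t|a(t)|_2.$$
By (12) and (16), the stated conditions on a recentering $\psi$ are therefore equivalent to $\|S^\varepsilon[\psi]\|\to_p0$. If this holds, Lemma 1 gives $\mathbb E(\|S-S'\|\wedge1)\to0$, and a suitable value of $S'$ serves as $z$.

Conversely, let $\|S-z\|\to_p0$, and repeat the construction in (a). Now $\|\sum_k\varepsilon_k\xi_k\|\to_p0$. By (11) and (14), the bound in (19) tends to zero. Thus, with probability tending to one, $\Pi$ selects no nonzero entry of $\psi^0-\chi$. It follows that $V\to_p0$. Since $\mathbb EV^2=O(1)$, also $\mathbb EV\to0$, and (20) gives $\|S^\varepsilon[\psi]\|\to_p0$. □

**Proof of Corollary 1.** If $\lambda(u)\to0$ for all $u$, then (8) and (9) are immediate. Condition (10) follows from $G(\phi_\ell)\le w_\ell\le u+\lambda(u)$.

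For the converse, let $\psi_{ij}=\phi_{ij}-\alpha_i-\beta_j$ satisfy (6)–(10). Both arrays have $\bar w\to0$, so $\|\alpha_I+\beta_J\|\to_p0$ for independent uniform $I,J$. After moving a suitable $\beta_{j_0}$ from all the $\beta_j$ to all the $\alpha_i$, we have
$$\omega:=\max_\ell\mathbb E(\|\phi_\ell\|\wedge1)+\mathbb E(\|\alpha_I\|\wedge1)+\mathbb E(\|\beta_J\|\wedge1)\to0.$$

Let $h$ and $\lambda^\eta$ refer to $\psi$, and let $\eta\to0$ so slowly that $h\omega\to0$. Define a recentering $\tilde\psi$ by setting the $\alpha_i,\beta_j$ of the heavy lines of $\psi$ to zero. These lines have weight at most $\omega$ in $\tilde\psi$, and elsewhere $\tilde\psi=\psi$. So, for fixed $u\le1$, the function $\lambda$ of $\tilde\psi$ is at most $\lambda^\eta(u)+h\omega/u\to0$.

Also $\|S^\varepsilon[\tilde\psi]-S^\varepsilon[\psi^\eta]\|\to_p0$, and $S^\varepsilon[\psi^\eta]$ is tight by (11). Lemma 4(b) now gives (6) and (7) for $\tilde\psi$. □

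## 3. Permutation processes

Let $\mathcal T$ be a fixed countable class of measurable functions with finite envelope $T:=\sup_t|t|$. Let $N(u,\mathcal T)$ be the supremum of $N(uQ(T),\mathcal T,L_1(Q))$ over finitely supported measures $Q$, and assume
$$\int_0^1(\log N(u^2,\mathcal T))^{1/2}du<\infty.\tag{21}$$
This holds for Vapnik–Červonenkis subgraph classes. Let $\phi_{ij}(t):=c\,t(x_{ij})$, where $c=c_\nu>0$ and the points $x_{ij}$ are fixed, or random and independent.

Dümbgen (1994, Theorem 3) assumes a second moment bound and a Lindeberg condition for the envelope. Theorem 2 requires only boundedness in probability.

**Corollary 2.** *If (21) holds and $V:=c^2\sum_iT(x_{i\Pi(i)})^2=O_p(1)$, then (6), (7) and the conclusion of Theorem 2 hold.*

An important example is the process studied by Barbour and Janson (2009) and Kasprzak (2020),
$$S(t):=\sum_{i\le nt}X_{i\Pi(i)},\qquad t\in[0,1]\cap\mathbb Q,$$
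with independent real random variables $X_{ij}$. Here stochastic boundedness at two points is enough.

**Theorem 4.** *Suppose that $S(1/2)$ and $S(1)$ are bounded in probability after subtracting constants. Then there are numbers $\alpha_i$ with $\sum_i(X_{i\Pi(i)}-\alpha_i)^2=O_p(1)$, and the conclusion of Theorem 2 holds for the recentered array $(X_{ij}-\alpha_i)1\{i\le nt\}$.*

In this approximation a heavy row contributes a jump at a fixed time, and a heavy column contributes a jump at a uniformly random time. For $X_{ij}=y_j$ the column terms are the jumps found by Hagberg (1973) and Kallenberg (1973). For $X_{ij}=1\{i=j\}$ only the Poisson part appears. In this last example $S$ is not shift-tight, yet the approximation holds in supremum norm.

**Proof of Corollary 2.** Condition (6) follows from (14). As in Dümbgen's argument, $d_2(s,t)^2\le Q(|s-t|)$ for the measure $Q:=2c^2\sum_iT(x_{i\Pi(i)})\delta_{x_{i\Pi(i)}}$. Since $Q(T)=2V$, we have $N(u,\mathcal T,d_2)\le N(u^2/(2M),\mathcal T)$ on $\{V\le M\}$. This gives (3), and hence (7). □

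**Proof of Theorem 4.** Apply Theorem 3(a) and Lemma 4(b) to $S(1)$, with a one-point index set. This gives $Y_{ij}=X_{ij}-\alpha_i-\beta_j$ with $\sum_i\varepsilon_iY_{i\Pi(i)}=O_p(1)$. We may assume $\sum_j\beta_j=0$. By (12), $\sum_iY_{i\Pi(i)}^2=O_p(1)$.

Let $r:=\lfloor n/2\rfloor$. By (11), Lemma 1 and (F1), $\sum_{i\le r}Y_{i\Pi(i)}$ is shift-tight. Since $S(1/2)$ is shift-tight, so is $Z:=\sum_{i\le r}\beta_{\Pi(i)}$. For an independent copy $Z'$,
$$\mathbb E(Z-Z')^2=\frac{2r(n-r)}{n(n-1)}|\beta|_2^2\ge|\beta|_2^2/2,\qquad\mathbb E(Z-Z')^4\le C|\beta|_2^4.$$
The second bound follows from Lemma 1 and Khintchine's inequality. Since $Z-Z'=O_p(1)$, Paley–Zygmund gives $|\beta|_2=O(1)$. This proves the first claim. The second follows from Corollary 2 for the subgraph class of functions $(x,s)\mapsto x\,1\{s\le t\}$. □

## 4. Randomized trials

Assign disjoint groups $I_1,\dots,I_B$ of $n$ subjects to $B$ treatments, uniformly at random with given sizes $n_b\to\infty$. Given the assignment, the responses $Y_i$ are independent, and $Y_i$ has law $P_{ib}$ if $i\in I_b$. Put $P_b:=n^{-1}\sum_iP_{ib}$.

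The number $B$ is fixed, and so is a countable class $\mathcal F$ of measurable functions with finite envelope $F:=\sup_f|f|$. With normalizing constants $c_b>0$, let
$$S(f,b):=c_b\sum_{i\in I_b}f(Y_i).$$
Let $S_{\rm iid}$ be the same process when every $P_{ib}$ is replaced by $P_b$.

Under second moment and Lindeberg conditions, Dümbgen (1994, Theorem 4) shows that $S_{\rm iid}$ is asymptotically at least as dispersed as $S$. With heavy tails, the comparison takes the form of a convolution theorem.

**Theorem 5.** *Suppose that $\mathcal F$ satisfies (21) and that, for every $b$,*
$$n_bP_b(c_b^2F^2\wedge1)=O(1),\qquad\lim_{M\to\infty}\limsup_\nu n_bP_b\{c_bF>M\}=0,\tag{22}$$
$$(n_b/n)\max_iP_{ib}\{c_bF>u\}\to0\quad\forall u>0.\tag{23}$$
*Then $S_{\rm iid}\approx S+W'$ for a centered Gaussian process $W'$ independent of $S$. If in addition, for every $b$,*
$$\lim_{u\downarrow0}\limsup_\nu n_bP_b(c_b^2F^2\,1\{c_bF\le u\})=0,\tag{24}$$
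*then $S_{\rm iid}\approx S$.*

For $c_b=n_b^{-1/2}$, Dümbgen's moment conditions imply (22) and (23). For a heavy-tailed example, suppose that the law of $F$ under each $P_b$ is fixed and has a regularly varying tail with exponent in $(0,2)$. Choose $c_b$ with $n_bP_b\{c_bF>1\}\to1$. Then (22) and (24) follow from Karamata's theorem. So if no single subject dominates, in the sense of (23), differences between subjects have no asymptotic effect on the law of $S$.

**Proof of Theorem 5.** We use Dümbgen's representation. Take disjoint sets of columns $J_b$ of sizes $n_b$, and independent $Y_{ij}$ with law $P_{ib}$ for $j\in J_b$. Put $\phi_{ij}(f,b):=c_bf(Y_{ij})1\{j\in J_b\}$. The arrays of $S$ and $S_{\rm iid}$ have the same measure $\Lambda$.

By (22) and truncation, $\sum_i\|\phi_{i\Pi(i)}\|^2=O_p(1)$ for both arrays. The proof of Corollary 2, applied to each treatment, gives (3) and (6).

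In both arrays the column weights are at most $\max_bP_b(c_bF\wedge1)$, which tends to zero by (22). The same bound holds for the rows of the iid array. The row weights of the other array tend to zero uniformly by (23). So we can choose common $\eta,u\to0$ in Theorem 2 such that neither array has a heavy line. This gives
$$S\approx U+W+z,\qquad S_{\rm iid}\approx U+W_{\rm iid}+z,$$
with the same $z$ and the same law of $U$. Taking common refinements in (18), we may use the same map $g$ for $W$ and $W_{\rm iid}$.

A finite linear combination of coordinates of the truncated process has the form $\sum_b\sum_{i\in I_b}f_b(Y_i)$ with bounded functions $f_b$. Subtracting $P_bf_b$ from $f_b$ does not change its variance. For independent real $R_{ij}$, formula (2) of Dümbgen (1994) gives $\operatorname{Var}(\sum_iR_{i\Pi(i)})\le(n-1)^{-1}\sum_{ij}\mathbb ER_{ij}^2$. Hence the variance of the combination is at most
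$$\frac n{n-1}\sum_bn_b\operatorname{Var}_{P_b}(f_b),$$
which is $n/(n-1)$ times its value in the iid model. Thus $W_{\rm iid}$ has the law of $(1-1/n)^{1/2}W+W'$, with $W'$ independent, centered and Gaussian. Since $\|W\|=O_p(1)$, the first assertion follows.

Under (24), the variances of $W$ and $W_{\rm iid}$ tend to zero uniformly. Both processes are tight, so their norms tend to zero in probability. □

## References

K.S. Alexander, Central limit theorems for stochastic processes under random entropy conditions, *Probab. Theory Related Fields* 75 (1987) 351–378.

A. Araujo and E. Giné, *The Central Limit Theorem for Real and Banach Valued Random Variables* (Wiley, New York, 1980).

A.D. Barbour and S. Janson, A functional combinatorial central limit theorem, *Electron. J. Probab.* 14 (2009) 2352–2370.

W. Bednorz and R. Latała, On the boundedness of Bernoulli processes, *Ann. of Math.* 180 (2014) 1167–1203.

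L.H.Y. Chen, An approximation theorem for sums of certain randomly selected indicators, *Z. Wahrsch. Verw. Gebiete* 33 (1975) 69–74.

L.H.Y. Chen, Two central limit problems for dependent random variables, *Z. Wahrsch. Verw. Gebiete* 43 (1978) 223–243.

L. Dümbgen, Combinatorial stochastic processes, *Stochastic Process. Appl.* 52 (1994) 75–92.

E. Giné and J. Zinn, Some limit theorems for empirical processes, *Ann. Probab.* 12 (1984) 929–989.

J. Hagberg, Approximation of the summation process obtained by sampling from a finite population, *Theory Probab. Appl.* 18 (1973) 753–766.

J. Hájek, Limiting distributions in simple random sampling from a finite population, *Publ. Math. Inst. Hungar. Acad. Sci.* 5 (1960) 361–374.

F. Han, *An Introduction to Permutation Processes*, arXiv:2407.09664 (2024).

W. Hoeffding, A combinatorial central limit theorem, *Ann. Math. Statist.* 22 (1951) 558–566.

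O. Kallenberg, Canonical representations and convergence criteria for processes with interchangeable increments, *Z. Wahrsch. Verw. Gebiete* 27 (1973) 23–36.

M.J. Kasprzak, Functional approximations via Stein's method of exchangeable pairs, *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020) 2540–2564.

V.F. Kolchin and V.P. Chistyakov, On a combinatorial limit theorem, *Theory Probab. Appl.* 18 (1973) 728–739.

R. Latała and K. Oleszkiewicz, On the best constant in the Khinchin–Kahane inequality, *Studia Math.* 109 (1994) 101–104.

M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).

J. Præstgaard and J.A. Wellner, Exchangeably weighted bootstraps of the general empirical process, *Ann. Probab.* 21 (1993) 2053–2086.

M. Talagrand, Donsker classes and random geometry, *Ann. Probab.* 15 (1987) 1327–1338.

M. Talagrand, *Upper and Lower Bounds for Stochastic Processes* (Springer, Heidelberg, 2014).
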